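# The Horizon of Essential Dynamics: Matching Bounds for Stabilizing Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin's essential dynamics algorithm evaluates a policy from the mean and covariance of the state transitions alone. Its error bounds grow at least exponentially with the horizon. This paper finds the best possible dependence on the horizon for smooth dynamics on $\mathbb R^n$, under a policy that keeps the fourth moment of the state bounded for all time.

Suppose the mean dynamics have curvature at most $M_\mu$, the noise covariance is constant and at least $\lambda I$ with $0\le\lambda\le1$, and the reward is quadratic. Then the minimax error per step over a horizon $T\ge4n$ is of order
$$\min\{1,\ M_\mu T^n,\ M_\mu\sqrt{T/\lambda},\ M_\mu/\lambda\}.$$
The constants depend on $n$ and on a fixed, sufficiently large bound for the moments and derivatives. Matching bounds are also proven for state dependent noise and non-quadratic rewards. The lower bounds persist when any fixed number of transition moments is known.

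For $\lambda=0$ and $n\ge2$, the original algorithm can fail after $O(\log(1/M_\mu))$ steps. A projected version lasts for order $M_\mu^{-1/n}$ steps, and no method based on transition moments does better in the worst case.

## 1 Introduction

A common way to plan in a stochastic Markov decision process (MDP) with continuous states is to replace distributions by their means and covariances [10, 11, 12]. The essential dynamics algorithm of Martin [11] learns the mean and covariance of the next state and propagates them by linearization. This gives a deterministic MDP in which to search for a policy.

Martin's analysis assumes no particular noise distribution and no contraction. Besides smoothness, its main assumption is that four moments of the *true* state stay bounded. The price is a value function with a limited horizon, because each step multiplies the error bound by a constant. This leaves open whether the limit comes from the proof, from the algorithm, or from the information in the model.

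We answer this for *stabilizing* policies, meaning those under which the fourth moment of the state about its starting point stays bounded forever. Let $n$ be the state dimension, $M_\mu$ a small bound on the curvature of the mean dynamics, and $\lambda$ a lower bound on the noise variance in every direction. Take constant noise covariance, a quadratic reward, and a fixed small tolerance for the error per step. The longest horizon that any method can guarantee from the transition moments has the following order.

| Noise level | Longest horizon |
|---|---|
| $0\le\lambda\le M_\mu^{2-1/n}$ | $M_\mu^{-1/n}$ |
| $M_\mu^{2-1/n}\le\lambda\ll M_\mu$ | $\lambda/M_\mu^2$ |
| $\lambda\gg M_\mu$ | unlimited |

In the last two rows Martin's algorithm is already optimal, and only its analysis needs to change. When $\lambda\le M_\mu^2$ and $n\ge2$, its horizon can be logarithmic, and the algorithm itself must change.

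Section 2 explains where these rates come from. Section 3 proves the upper bounds, and section 4 constructs examples that match them. Section 5 compares the results with earlier work.

## 2 Overview of the Bounds

This section is informal. Consider a scalar system
$$s_{t+1}=as_t+g(s_t)+w_{t+1},$$
where $w$ is noise and the nonlinear part $g$ has size $M_\mu$. The mean of $g(s_t)$ depends on the shape of the state distribution, which the model does not record. An error of size $M_\mu$ therefore enters at each step, and $j$ steps later it has been multiplied by $a^j$. Bounded moments limit this amplification in two ways.

First, whatever amplifies the error also amplifies the noise. If the variance stays bounded, we expect $\lambda\sum_j a^{2j}\lesssim1$. The total error $M_\mu\sum_{j<T}|a|^j$ is then at most about $M_\mu\sqrt{T/\lambda}$, and also at most about $M_\mu/\lambda$. The proof must show that $g$ cannot cancel the noise.

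Second, suppose $|a|>1$ and the state nevertheless stays bounded forever. Solving the recursion from the future gives
$$s_t=-\sum_{j\ge0}a^{-j-1}\,\mathrm E[g(s_{t+j})\mid s_t],$$
which is small. An unstable mode should therefore be dropped from the prediction, because simulating it only amplifies the error.

This leaves the modes with eigenvalues within about $1/T$ of the unit circle. In $n$ dimensions they can form a chain of $n$ integrators, which amplifies a persistent error by $T^n$. The lower bound feeds the unknown shape of the noise into such a chain.

The resulting evaluator is shown in Figure 1, in the notation of the next section.

> Set $\hat r_0=r(0)$. For each $t$ with $1\le t\le H$:
>
> 1. If $\Psi(t)>1/(20M^3)$, set $\hat r_t=r(0)$.
> 2. Otherwise, if $\lambda t^{2n-1}>1$, run Eq. (2) and set $\hat r_t=r'(\tilde s_t,\tilde\Sigma_t)$.
> 3. Otherwise, run Eq. (3) and set $\hat r_t=r'(\hat s_t,\hat\Sigma_t)$.
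>
> Return $\hat V=\sum_{t=0}^H\gamma^t\hat r_t$.

Figure 1: An evaluator with the optimal order of error under conditions (A)–(C).

## 3 Derivation of the Upper Bounds

Fix a policy. The MDP becomes a Markov chain $s_0,s_1,\dots$ on $\mathbb R^n$ with a reward $r(s)$. We place the origin at the observed state, so $s_0=0$. Let $\mu(s)$ and $\nu(s)$ be the mean and covariance of the state following $s$.

Subscripts denote time, and $s^1$ is the first component of $s$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or derivative, and $\|X\|_p=(\mathrm E|X|^p)^{1/p}$.

Let $M\ge1$ and $M_\mu,M_\nu,M_r,\lambda\in[0,1]$. We use three conditions.

**(A) Smoothness.** $\mu$ is $C^2$ and $r$ is $C^3$. Everywhere, $\|\nabla^2\mu\|\le M_\mu$, $\|\nabla^3r\|\le M_r$ and $\|\nu(s)-\nu(s')\|\le M_\nu|s-s'|$.

**(B) Boundedness.** $\|\nabla\mu(0)\|$, $|\nabla r(0)|$ and $\|\nabla^2r(0)\|$ are at most $M$, and $\|s_t\|_4\le M$ for every $t\ge0$.

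**(C) Noise level.** $\nu(s)\succeq\lambda I$ for every $s$. This is no restriction when $\lambda=0$.

Martin's theorems bound the central moments and the predicted mean, whereas (B) bounds the central moments and the true mean. Theorem 6 shows that this difference matters.

The value is $V=\sum_{t=0}^H\gamma^t\,\mathrm E\,r(s_t)$, where $1\le H\le\infty$ and $0<\gamma\le1$. We assume that the *effective horizon*
$$T=\min\{H,\lfloor1/(1-\gamma)\rfloor\}$$
is finite. With the convention $1/0=\infty$, define
$$L(t)=\min\{t^n,\sqrt{t/\lambda},1/\lambda\},\qquad K(t)=\min\{t^{2n-1},1/\lambda\},$$
$$\Psi(t)=\min\{1,\ M_\mu L(t)+M_\nu K(t)+M_r\}.$$
Treating the cases $\lambda t^{2n-1}\le1$ and $\lambda t^{2n-1}>1$ separately shows that
$$L(t)^2=K(t)\min\{t,K(t)\}.\tag{1}$$

Martin's transform starts from $\tilde s_0=0$ and $\tilde\Sigma_0=0$, and iterates
$$\tilde s_{j+1}=\mu(\tilde s_j),\qquad\tilde\Sigma_{j+1}=\nu(\tilde s_j)+A_j\tilde\Sigma_jA_j^\top,\qquad A_j=\nabla\mu(\tilde s_j).\tag{2}$$
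Its reward is $r'(s,\Sigma)=r(s)+\frac12\mathrm{tr}(\nabla^2r(s)\Sigma)$.

We define the *projected transform* for a target time $t\ge1$ as follows. Let $A=\nabla\mu(0)$. Let $W$ be the real invariant subspace of $A$ belonging to all eigenvalues of modulus at most $1+1/t$, generalized eigenvectors included. Let $P$ be the orthogonal projection onto $W$. Starting from zero, iterate
$$\hat s_{j+1}=P\big(\mu(0)+A\hat s_j\big),\qquad\hat\Sigma_{j+1}=P\big(\nu(0)+A\hat\Sigma_jA^\top\big)P.\tag{3}$$

The first theorem concerns the original transform, the second the projected transform, and the third the value. In this section $C$ denotes a constant that depends only on $n$ and $M$.

**Theorem 1** *Assume (A), and (C) with $\lambda>0$. Fix $t\ge1$ and suppose that $\|s_j-\mathrm Es_j\|_4\le M$ for $j\le t$. Let $\ell=\min\{\sqrt{t/\lambda},1/\lambda\}$. If $M_\mu\ell\le1/(20M^3)$, then*
$$|\mathrm Es_t-\tilde s_t|\le16M^4M_\mu\ell,\qquad\|\mathrm{cov}(s_t)-\tilde\Sigma_t\|\le48M^5M_\mu\ell+8M^3M_\nu/\lambda.$$

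**Theorem 2** *Assume (A) and (B). If $t\ge1$ and $M_\mu t^n\le1$, then*
$$|\mathrm Es_t-\hat s_t|\le CM_\mu t^n,\qquad\|\mathrm{cov}(s_t)-\hat\Sigma_t\|\le C(M_\mu t^n+M_\nu t^{2n-1}).$$

**Theorem 3** *Under (A), (B) and (C), the evaluator of Figure 1 satisfies*
$$|V-\hat V|\le CT\,\Psi(T).$$
*If in addition $T=H$, $\lambda T^{2n-1}>1$ and $\Psi(T)\le1/(20M^3)$, then the value computed by the original transform satisfies the same bound.*

**Proof:** We begin with three facts.

First, the noise terms $w_{j+1}=s_{j+1}-\mu(s_j)$ are martingale differences. They are therefore uncorrelated, and $\mathrm{cov}(w_{j+1})=\mathrm E\,\nu(s_j)$.

Second, standard deviation obeys the triangle inequality. So if a scalar $X$ has standard deviation at most $M$ and $\|X-Y\|_2\le e$, then
$$|\mathrm{var}X-\mathrm{var}Y|\le e(2M+e).\tag{4}$$

Third, let $B$ be a $d\times d$ matrix with spectral radius at most $\rho$, where $\rho\ge\frac12$. Write its Schur form as a diagonal matrix plus a strictly triangular matrix $N$. Then $\|N\|\le2\|B\|$, and in the expansion of a power, every product with $d$ or more factors $N$ vanishes. Hence
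$$\|B^j\|\le\sum_{i<d}\binom ji(2\|B\|)^i\rho^{j-i}\le d\,(1+4\|B\|)^{d-1}(j+1)^{d-1}\rho^j.\tag{5}$$

**Proof of Theorem 1:** We use induction on $t$. The quantity $\ell$ is nondecreasing in $t$, and $16M^4M_\mu\ell\le M$. We may therefore assume that $|\mathrm Es_j-\tilde s_j|\le M$ for all $j<t$, the case $j=0$ being trivial.

Put $\Delta_j=s_j-\tilde s_j$, so that $\|\Delta_j\|_4\le2M$ for $j<t$. By Taylor's theorem,
$$\Delta_{j+1}=A_j\Delta_j+g_j+w_{j+1},\qquad\|g_j\|_2\le\varepsilon:=2M^2M_\mu.$$
Fix a unit vector $v$. Define $v_t=v$ and $v_j=A_j^\top v_{j+1}$ for $j<t$. These vectors are deterministic. Since $\Delta_0=0$, for every $i\le t$ we have
$$v_i\cdot\Delta_i=\sum_{j=1}^iv_j\cdot g_{j-1}+\sum_{j=1}^iv_j\cdot w_j.\tag{6}$$

Let $S_i=\sum_{j=1}^i|v_j|$ and $R_i=\sum_{j=1}^i|v_j|^2$. The left side of Eq. (6) has standard deviation at most $M|v_i|$, and the first sum at most $\varepsilon S_i$. By (C), the second sum has standard deviation at least $\sqrt{\lambda R_i}$. Thus
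$$\sqrt{\lambda R_i}\le M|v_i|+\varepsilon S_i.\tag{7}$$

We claim that for $1\le i\le t$,
$$\sqrt{\lambda R_i}\le2M|v_i|\qquad\text{and}\qquad S_i\le4M\sqrt{R_i/\lambda}.\tag{8}$$
The second inequality holds at $i=0$. Suppose it holds at $i-1$. Since $|v_i|\le\sqrt{R_i}$ and $M/\sqrt\lambda\ge1$, we get $S_i\le5M\sqrt{R_i/\lambda}$. The Cauchy–Schwarz inequality also gives $S_i\le\sqrt{tR_i}$. Together these give $S_i\le5M\ell\sqrt{\lambda R_i}$, so
$$\varepsilon S_i\le10M^3M_\mu\ell\sqrt{\lambda R_i}\le\tfrac12\sqrt{\lambda R_i}.$$
Eq. (7) now yields the first inequality at $i$. If $v_i\ne0$, it follows that
$$\sqrt{R_i}-\sqrt{R_{i-1}}\ge\frac{|v_i|^2}{2\sqrt{R_i}}\ge\frac{\sqrt\lambda}{4M}|v_i|,$$
which gives the second inequality at $i$. If $v_i=0$, the second inequality is unchanged from $i-1$. This proves the claim.

At $i=t$, Eq. (8) and $S_t\le\sqrt{tR_t}$ give
$$R_t\le4M^2/\lambda,\qquad S_t\le8M^2\ell.$$
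Taking expectations in Eq. (6) gives $|v\cdot\mathrm E\Delta_t|\le\varepsilon S_t\le16M^4M_\mu\ell$. This is the bound on the mean.

For the covariance, apply Eq. (4) with $e=\varepsilon S_t\le M$. The variance of $v\cdot s_t$ is then within $48M^5M_\mu\ell$ of $\sum_{j=1}^tv_j^\top\mathrm E\nu(s_{j-1})\,v_j$. On the other hand, Eq. (2) gives
$$v^\top\tilde\Sigma_tv=\sum_{j=1}^tv_j^\top\nu(\tilde s_{j-1})\,v_j.$$
These two sums differ by at most $2MM_\nu R_t\le8M^3M_\nu/\lambda$. Taking the supremum over $v$ completes the proof. ■

**Proof of Theorem 2:** Expanding about the origin,
$$s_{j+1}=\mu(0)+As_j+g_j+w_{j+1},\qquad\|g_j\|_2\le\tfrac12M^2M_\mu\quad\text{for all }j\ge0.$$
Let $Q=I-P$, $d=\dim W^\perp$ and $u_j=Qs_j$. We first show that
$$\|u_j\|_2\le CM_\mu t^d\quad\text{for all }j.\tag{9}$$

This is trivial if $d=0$. Otherwise let $U$ be the restriction of $QA$ to $W^\perp$. Since $W$ is invariant, $QAP=0$, and so
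$$u_{j+1}=Uu_j+Q\big(\mu(0)+g_j+w_{j+1}\big).$$
The eigenvalues of $U$ have modulus greater than $1+1/t$. In particular,
$$\|U^{-1}\|\le\|U\|^{d-1}/|\det U|\le M^{d-1}.$$
Applying Eq. (5) to $U^{-1}$ with $\rho=(1+1/t)^{-1}$ gives $\sum_{i\ge0}\|U^{-i}\|\le Ct^d$.

Let $u^*=(I-U)^{-1}Q\mu(0)$. For every $m\ge1$,
$$u_j-u^*=U^{-m}(u_{j+m}-u^*)-\sum_{i=0}^{m-1}U^{-i-1}Q(g_{j+i}+w_{j+i+1}).$$
Take the conditional expectation given $s_0,\dots,s_j$. This fixes the left side, removes the noise terms, and does not increase $L^2$ norms. By (B), the first term on the right tends to zero in $L^2$ as $m\to\infty$. Therefore $\|u_j-u^*\|_2\le CM_\mu t^d$. Since $u_0=0$, the case $j=0$ bounds $|u^*|$ by the same quantity. Eq. (9) follows.

Next define $z_0=0$ and $z_{j+1}=P(\mu(0)+Az_j+w_{j+1})$, using the noise of the true chain. Let $B$ be the restriction of $A$ to $W$. Then
$$Ps_{j+1}-z_{j+1}=B(Ps_j-z_j)+P(Au_j+g_j).$$
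If $d<n$, Eq. (5) gives $\|B^j\|\le Ct^{n-d-1}$ for $j\le t$. Summing the recursion and using Eq. (9),
$$\|s_t-z_t\|_2\le\|u_t\|_2+Ct\cdot t^{n-d-1}\cdot M_\mu t^d\le CM_\mu t^n.$$
If $d=n$, then $z_t=0$ and the same bound is Eq. (9).

Now $\mathrm Ez_t=\hat s_t$, which gives the bound on the mean. By Eq. (4), the covariances of $s_t$ and $z_t$ differ by at most $CM_\mu t^n$. Finally,
$$\mathrm{cov}(z_t)-\hat\Sigma_t=\sum_{j<t}(B^jP)\big(\mathrm E\nu(s_{t-1-j})-\nu(0)\big)(B^jP)^\top,$$
and this has norm at most $CM_\nu t^{2n-1}$. ■

**Proof of Theorem 3:** The reward at time $0$ is exact. We show that $|\mathrm Er(s_t)-\hat r_t|\le C\Psi(t)$ for $t\ge1$.

In case 1 of Figure 1, this holds because (A) and (B) give $|\mathrm Er(s_t)-r(0)|\le C$.

In cases 2 and 3, let $(m,\Sigma)$ be the computed pair and let $e=\mathrm Es_t-m$. Theorems 1 and 2 respectively give
$$|e|+\|\mathrm{cov}(s_t)-\Sigma\|\le C\Psi(t).$$
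Hence $|m|$, $|\nabla r(m)|$ and $\|\nabla^2r(m)\|$ are at most $C$. As in [11, Theorem 3], expand $r$ about $m$:
$$\mathrm Er(s_t)-r'(m,\Sigma)=\nabla r(m)\cdot e+\tfrac12\mathrm{tr}\big(\nabla^2r(m)(\mathrm{cov}(s_t)-\Sigma+ee^\top)\big)+\eta,$$
where $|\eta|\le\frac16M_r\mathrm E|s_t-m|^3\le CM_r$. Each term is at most $C\Psi(t)$ in absolute value.

To sum over time, note that $\Psi(t)\le\max\{1,t/T\}^{2n-1}\Psi(T)$. Either $T=H$, or $\gamma^t\le e^{-t/(2T)}$ for all $t$. In both cases
$$\sum_{t=1}^H\gamma^t\Psi(t)\le CT\,\Psi(T).$$

Under the additional hypotheses, Theorem 1 applies at every $t\le T$, with $\ell\le L(T)$ and $1/\lambda=K(T)$. The same expansion bounds the reward error of the original transform by $C\Psi(T)$ at each step. ■

Theorem 1 does not involve the dimension, and it needs no bound on the mean or on $\nabla\mu$. When $M_\mu\le\lambda/(20M^3)$, its bounds are uniform in time for as long as the central moments stay bounded. In that regime the limited horizon of [11] can be dropped.

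## 4 Examples

A *$k$-moment evaluator* is any rule, possibly randomized, that estimates $V$ from the following data: the reward function, $H$, $\gamma$, the constants in (A)–(C), and all moments of order at most $k$ of the next state, given exactly at every state. Its computation is unlimited. Martin's transform and Figure 1 are 2-moment evaluators.

In this section $c$, $C$ and $M_0$ are positive constants that depend only on $n$ and $k$, with $k=2$ in Theorem 5. The first theorem matches Theorem 3. The second shows that the original transform does not always attain this rate. The third shows why (B) has the form it does.

**Theorem 4** *Let $n\ge1$, $k\ge2$, $M\ge M_0$ and $T\ge4n$. For all $M_\mu,M_\nu,M_r,\lambda\in[0,1]$, there are two chains satisfying (A), (B) and (C), with the same reward and the same transition moments through order $k$ at every state, whose values differ by at least $cT\,\Psi(T)$. Every $k$-moment evaluator therefore has expected absolute error at least $\frac c2T\,\Psi(T)$ on one of them.*

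**Theorem 5** *Let $n\ge2$, $M\ge M_0$, $M_\mu>0$ and $0\le\lambda\le M_\mu/20$. There is a chain satisfying (A), (B) and (C), with constant $\nu$ and affine reward, such that for all $t$,*
$$\mathrm Er(s_t)-r'(\tilde s_t,\tilde\Sigma_t)\ge\max\Big\{0,\ \frac{M_\mu}{20}\big((1+\kappa)^t-2\big)\Big\},\qquad\text{where }\kappa\ge\min\Big\{1,\frac{M_\mu^2}{400\lambda}\Big\}.$$

**Theorem 6** *Let $n\ge2$, $k\ge2$, $M\ge M_0$ and $M_\mu>0$. There are two chains satisfying (A), with constant singular $\nu$, the same linear reward and the same transition moments through order $k$, whose expected rewards at each time $t\ge1$ differ by $M_\mu(2^t-2)/\pi^2$. Both have $\tilde s_t=0$ and $\|s_t-\mathrm Es_t\|_4\le M$ for all $t$. One satisfies (B). The other satisfies (B) restricted to times $t\le\log_2(\pi^2/M_\mu)$.*

**Proof:** All three constructions use one pair of distributions. Let $X+k$ be binomial with parameters $2k$ and $\frac12$. Then $\mathrm Ee^{iuX}=\cos^{2k}(u/2)$ and $\mathrm E(-1)^Xe^{iuX}=\sin^{2k}(u/2)$. Let $Z_+$ be $X$ conditioned to be even, and $Z_-$ be $X$ conditioned to be odd. It follows that
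$$\mathrm Ee^{iuZ_\pm}=\cos^{2k}(u/2)\pm\sin^{2k}(u/2).\tag{10}$$
These variables are symmetric and bounded by $k$. They have variance $k/2$, and their moments agree through order $2k-1$.

We also put $h(x)=1-\cos x$. It takes values in $[0,2]$, and all its derivatives are bounded by 1.

**Proof of Theorem 4:** We build a linear system in which the two noise distributions give different means of $h(s^1)$. We then feed that quantity into the mean dynamics, the covariance, or the reward.

*The linear system.* Write $K=K(T)$, $L=L(T)$ and $\tau=\min\{T,K\}\ge1$. Choose $\theta\in[1,\tau]$ with $\theta^{2n-2}=K/\tau$. If $\tau=K$, which is always the case for $n=1$, take $\theta=1$. Otherwise $\tau=T$, and $\theta$ exists because $K\le T^{2n-1}$. With $G=\theta^{n-1}$, Eq. (1) gives
$$\tau G=L,\qquad\tau G^2=K.$$

Let $e_1,\dots,e_n$ be the standard basis, and let $J$ be the shift with $Je_1=0$ and $Je_{i+1}=e_i$. Set
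$$a=1-\frac1{2\tau},\qquad A=aI+\frac\theta\tau J.$$
Then $\|A\|\le2$. Since $a\ge\frac12$, the binomial theorem gives
$$\|A^j\|\le Ge^{-j/(2\tau)}\sum_{i<n}\frac{(2j/\tau)^i}{i!}\le CGe^{-j/(4\tau)}.$$
Hence
$$\sum_{j\ge0}\|A^j\|\le CL,\qquad\sum_{j\ge0}\|A^j\|^2\le CK.\tag{11}$$

The response of the first coordinate to an input in the last is
$$p_j=e_1^\top A^je_n=\binom j{n-1}a^{j-n+1}(\theta/\tau)^{n-1}\ge0.$$
Let $F$ be the set of integers $j=n-1+i$ with $0\le i\le\tau/8$. For these indices $a^i\ge\frac12$, so $p_j\ge cG((i+1)/\tau)^{n-1}$. Summing gives
$$\sum_{j\in F}p_j\ge cL,\qquad\sum_{j\in F}p_j^2\ge cK.\tag{12}$$

*The noise.* For each sign, define $z_0=0$ and
$$z_{t+1}=Az_t+\omega_{t+1},\qquad\omega_t=\zeta_te_1+K^{-1/2}\xi_t.$$
Here $\xi_t$ is standard normal in $\mathbb R^n$. The variable $\zeta_t$ is a copy of $Z_\pm$ with probability $1/(4\tau)$, and is zero otherwise. All these variables are independent. Write $\mathrm E_\pm$ for the two expectations. The covariance of $\omega_t$ is at least $K^{-1}I\succeq\lambda I$, and its moments through order $k$ do not depend on the sign.

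Since $Ae_1=ae_1$, the state $z_t$ is $Y_te_1$ plus an independent centered Gaussian vector, where $Y_t=\sum_{j<t}a^j\zeta_{t-j}$. By Eq. (11), the Gaussian part has covariance at most $CI$. Also
$$\mathrm EY_t^4\le\sum_ja^{4j}\,\mathrm E\zeta_1^4+3\Big(\sum_ja^{2j}\,\mathrm E\zeta_1^2\Big)^2\le C.$$
So $\|z_t\|_4\le C$ for all $t$.

Let $D_t=\mathrm E_-h(z_t^1)-\mathrm E_+h(z_t^1)$. We claim that
$$D_t\ge0\ \text{ for all }t,\qquad D_t\ge c\ \text{ for }t\ge\tau/8.\tag{13}$$
Let $f_\pm$ be the characteristic function of $\zeta_1$. Then
$$D_t=\phi_t\Big(\prod_{j<t}f_+(a^j)-\prod_{j<t}f_-(a^j)\Big),$$
where the factor $\phi_t\ge c$ comes from the Gaussian part.

We have $\frac12\le f_\pm\le1$ and $1-f_\pm(u)\le ku^2/(16\tau)$. Using $\log f\ge-2(1-f)$ and $\sum_ja^{2j}\le2\tau$, the second product is at least $e^{-k/4}$. By Eq. (10),
$$\frac{f_+(u)}{f_-(u)}\ge1+\frac{\sin^{2k}(u/2)}{2\tau}.$$
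This proves $D_t\ge0$. If $t\ge\tau/8$, at least $\tau/8$ of the indices $j<t$ have $a^j\in[\frac12,1]$. The ratio of the two products is then at least $1+c$, which proves Eq. (13).

For $t\ge T/2$ and $j\in F$, the assumption $T\ge4n$ gives
$$t-1-j\ge T/2-n-\tau/8\ge\tau/8.$$
Therefore, for $t\ge T/2$,
$$\sum_{j<t}p_jD_{t-1-j}\ge cL,\qquad\sum_{j<t}p_j^2D_{t-1-j}\ge cK.\tag{14}$$
Both sums are nonnegative for every $t$. The definition of $T$ also gives $\gamma\ge1-1/T$ and
$$\sum_{t=0}^H\gamma^t\le2T,\qquad\sum_{T/2\le t\le T}\gamma^t\ge T/8.\tag{15}$$

We now give three pairs of chains, with values $V_\pm$. In each, $s_t$ and $z_t$ use the same $\omega_t$. The constant $c_1\le1$ is chosen sufficiently small in terms of $n$ and $k$.

*Curved mean.* Let $\delta=\min\{M_\mu,c_1/L\}$, and take
$$s_{t+1}=As_t+\delta h(s_t^1)e_n+\omega_{t+1},\qquad r(s)=s^1.$$
By Eq. (11), $|s_t-z_t|\le C\delta L$ on every sample path. In particular, (B) holds. Moreover,
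$$\mathrm E_\pm s_t^1=\delta\sum_{j<t}p_j\,\mathrm E_\pm h(s_{t-1-j}^1).$$
Replacing $s$ by $z$ on the right changes it by at most $C(\delta L)^2$. Eqs. (14) and (15) then give
$$V_--V_+\ge cT\delta L-CT(\delta L)^2.$$
For small $c_1$, this is at least a constant times $T\min\{1,M_\mu L\}$.

*State dependent covariance.* Let $\delta=\min\{M_\nu,c_1/K\}$. With further independent standard normal scalars $\xi'_t$, take
$$s_{t+1}=As_t+\sqrt{\delta h(s_t^1)}\,\xi'_{t+1}e_n+\omega_{t+1},\qquad r(s)=(s^1)^2.$$
Here $\mu$ is linear and $\nu(s)=\nu(0)+\delta h(s^1)e_ne_n^\top$.

Each coordinate of $s_t-z_t$ is a sum of conditionally Gaussian martingale differences, with conditional variances at most $2\delta\|A^j\|^2$. By successive conditioning and Eq. (11), its moment generating function at $u$ is at most $\exp(C\delta Ku^2)$. Hence $\|s_t-z_t\|_4\le C\sqrt{\delta K}$, and (B) holds.

All the noise terms are uncorrelated, so
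$$\mathrm E_\pm(s_t^1)^2=\mathrm E_\pm(z_t^1)^2+\delta\sum_{j<t}p_j^2\,\mathrm E_\pm h(s_{t-1-j}^1).$$
The first term does not depend on the sign. Replacing $s$ by $z$ in the second changes it by at most $C(\delta K)^{3/2}$. Thus
$$V_--V_+\ge cT\delta K-CT(\delta K)^{3/2}.$$
For small $c_1$, this is at least a constant times $T\min\{1,M_\nu K\}$.

*Non-quadratic reward.* Take $s_t=z_t$ and $r(s)=M_rh(s^1)$. Eqs. (13) and (15) give $V_--V_+\ge cTM_r$.

All three pairs satisfy (A), (B) and (C) once $M_0$ is large enough. Within a pair, the transitions differ only in the independent additive term $\zeta_{t+1}e_1$, so their moments agree through order $k$ at every state. The largest of the three gaps is at least $cT\,\Psi(T)$.

An evaluator receives the same input for both members of that pair. Its two expected absolute errors therefore add up to at least the gap. ■

**Proof of Theorem 5:** It is enough to treat $n=2$, since any further coordinates can be independent standard normals drawn afresh at each step. Take $k=2$, so that $Z_\pm$ have variance 1. Set
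$$\delta=\frac{M_\mu}{\pi^2},\qquad\kappa=\min\Big\{1,\frac{\delta^2}{4\lambda}\Big\},\qquad b=\frac\delta{2\kappa}=\max\Big\{\frac\delta2,\frac{2\lambda}\delta\Big\}.$$
Since $2\pi^2<20$, we have $M_\mu/20\le b\le1$, and $\kappa$ satisfies the stated bound. Write the state as $(x,y)$, and let
$$\mu(x,y)=\big(0,\ (1+\kappa)y-\delta\cos\pi x\big),\qquad\nu=\mathrm{diag}\big(1,\ b^2\kappa(2-\kappa)\big),\qquad r(x,y)=y.$$
Condition (A) holds. So does (C), because $b^2\kappa=\delta^2/(4\kappa)\ge\lambda$.

We now give transitions with these moments. Let $\Gamma$ be the set of points $(x,\sigma b)$ with $x$ an integer and $\sigma=(-1)^x$. From such a point, put $\sigma'=-\sigma$ with probability $\kappa/2$, and $\sigma'=\sigma$ otherwise. Then move to $(Z_{\sigma'},\sigma'b)$, which is again in $\Gamma$.

The new $x$ has mean 0 and variance 1 given either value of $\sigma'$, so it is uncorrelated with the new $y$. The new $y$ has variance $b^2\kappa(2-\kappa)$ and mean
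$$(1-\kappa)\sigma b=(1+\kappa)\sigma b-\delta\cos\pi x,$$
as required. Outside $\Gamma$, use the Gaussian with mean $\mu$ and covariance $\nu$.

Start at $(0,b)$. The chain stays in $[-2,2]\times[-1,1]$, so (B) holds once the origin is moved to the starting point. In the present coordinates, $\mathrm Ey_t=b(1-\kappa)^t$.

The transform has $\tilde x_t=0$ and $\tilde y_{t+1}=(1+\kappa)\tilde y_t-2\kappa b$. Hence $\tilde y_t=2b-b(1+\kappa)^t$, and its reward error is exactly
$$b\big((1+\kappa)^t+(1-\kappa)^t-2\big).$$
This is nonnegative and satisfies the stated bound. ■

**Proof of Theorem 6:** Again it is enough to treat $n=2$. Let $\delta=M_\mu/\pi^2$ and start at $(0,0)$. Draw each $x_{t+1}$ independently as a copy of $Z_\pm$, and take
$$y_{t+1}=2y_t+\delta h(\pi x_t),\qquad r(x,y)=y.$$
With $Z_+$, we have $y_t=0$ for all $t$. With $Z_-$, we have $y_1=0$ and $y_{t+1}=2y_t+2\delta$ for $t\ge1$, so $y_t=\delta(2^t-2)$.

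In both cases $y_t$ is deterministic and $|x_t|\le k$, so the central moments are bounded. Also $\mu(0)=0$, so $\tilde s_t=0$. Finally, $|y_t|\le1$ as long as $2^t\le1/\delta$. ■

## 5 Discussion

Theorems 3 and 4 identify the minimax error. Under (A)–(C), for fixed $n$, $k\ge2$ and $M\ge M_0$, and for all $T\ge4n$, the best $k$-moment evaluator has worst case error of order
$$T\min\Big\{1,\ M_\mu\min\{T^n,\sqrt{T/\lambda},1/\lambda\}+M_\nu\min\{T^{2n-1},1/\lambda\}+M_r\Big\}.$$
Learning skewness, kurtosis or any fixed number of further moments changes only the constant. The examples in Theorem 4 have $\tilde s_t=0$, so up to constants they also meet the hypotheses of [11] as stated there. By Theorem 5, the original transform can have error of order one after $O((1+\lambda/M_\mu^2)\log(2/M_\mu))$ steps, when $n\ge2$ and $\lambda\le M_\mu/20$.

The bounds carry over to policy search. If every candidate policy satisfies (A)–(C), maximizing $\hat V$ loses at most twice the bound of Theorem 3. Conversely, the two chains of Theorem 4 can be the results of two actions. Exchanging the actions leaves the moment model unchanged, so that model cannot reveal which of the two constant policies is better.

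Earlier upper bounds known to us either grow exponentially in general or rest on other sources of stability. Leparoux et al. [10] study the continuous time version of Eq. (2) and obtain a Grönwall bound. Asadi et al. [1] bound the error of a Lipschitz model by a geometric sum, which is exponential when the Lipschitz constant exceeds one. Braverman et al. [4] approximate values using two transition moments, with an error controlled by higher derivatives of the solution of a differential equation.

In filtering, Calvello et al. [5] treat nearly linear systems with constants that depend on the horizon. Time-uniform bounds are given by Karvonen et al. [8] under contraction-type conditions, and by Del Moral and Gerber [7] for a linearized Kalman filter that receives an observation at every step. Theorems 1 and 2 use neither contraction nor observations. On the negative side, Simchowitz et al. [13] prove exponential lower bounds for imitation learning, where the error comes from finite data. Here the moments are exact, and the error comes from what they omit. We know of no earlier matching bounds for this problem.

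Several ingredients are classical.

- Solving for unstable modes from the future is the method of Blanchard and Kahn [2], used with the Schur form by Klein [9]. Theorem 2 applies it with no spectral gap and a cutoff that depends on the horizon.
- Eq. (8) passes from a sum of squares to a sum of norms, in the spirit of Datko's theorem [6].
- That weak feedback cannot hold a noisy unstable system is familiar from control under signal-to-noise constraints [3].
- Integrator chains are hard instances in system identification [14], and splitting a binomial by parity is a standard way to match moments.

The results have limits. The model is assumed exact, and the constants outside Theorem 1 depend on the dimension. The examples use non-Gaussian noise, so they say nothing about an evaluator that knows the full transition law or can sample from it. In Theorem 5 the shape of the noise varies discontinuously with the state, which both [11] and (A)–(C) allow. A positive $\lambda$ requires noise in every direction, which the bicycle task of [11] does not have. Finally, (B) is knowledge about the policy, and Theorem 6 shows that it cannot always be checked from the moment model.

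## Conclusion

For smooth dynamics under a stabilizing policy, this paper has determined how accurately a value can be computed from transition moments, up to constants in each fixed dimension. With enough noise, the essential dynamics transform is already optimal and needs no limit on its horizon. With degenerate noise, curvature $M_\mu$ can make it fail in logarithmic time. Projecting out the unstable modes extends the horizon allowed by that curvature to order $M_\mu^{-1/n}$, and no fixed number of further moments improves this order.
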